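# Lloyd's Algorithm on the Line Is Nearly Quadratic with Constantly Many Centers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lloyd's algorithm is the standard way to quantize a distribution on the real line. We study how many iterations it needs on $n$ weighted points when the number $k$ of centers is small. The best published lower bound that we know of is $\Omega(n)$. We prove a lower bound of $n^{2-2^{-\Omega(k)}}$ for fixed $k$, and of $n^2/(\log n)^{O(\log\log\log n)}$ with only $k=O(\log\log n)$ centers. The instances have polynomially bounded integer positions and weights, and they produce no ties or empty clusters. The proof is recursive: four extra centers make an execution repeat about $N^2$ times while using only about $N$ copies of its points. A short counting argument shows that the exponent $2$ cannot be exceeded. Hence the worst-case number of iterations is $n^{2\pm o(1)}$ whenever $k\to\infty$ and $k=n^{o(1)}$.

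## 1 INTRODUCTION

Scalar quantization replaces a collection of real numbers by a few representative values. The usual method is Lloyd's algorithm (Lloyd, 1982), also called the $k$-means method. It is used, for example, to compress neural networks (Han et al., 2016). The number of centers is typically small, and the points often carry weights, such as histogram counts or estimates of the curvature of a loss (Choi et al., 2017).

The input consists of points $x_1<\dots<x_n$ with positive weights, and of distinct initial centers. An *iteration* assigns each point to its nearest center, with ties going left. It then discards centers that received no point, and moves every other center to the weighted mean of its cluster. The algorithm stops when an iteration reproduces the previous partition. We study

$$I(n,k)=\text{the largest number of iterations with at most } n \text{ weighted points and at most } k \text{ centers.}$$

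Dasgupta (2003) asked how fast the method is, and proved an $O(n)$ bound on the line for $k<5$. One might expect a linear bound for every fixed $k$, since a partition is described by $k-1$ boundaries with about $n$ positions each. To run much longer, the algorithm must drive these boundaries back and forth over the same points while its objective keeps decreasing. We show that it can do so, and that

$$\lim_{k\to\infty}\ \limsup_{n\to\infty}\ \frac{\log I(n,k)}{\log n}=2 .$$

### 1.1 Contributions

- Our main result is that $I(n,4r+3)=\Omega\big(n^{2-(13/14)^r}\big)$ for every fixed $r$. With $O(\log\log n)$ centers, the bound comes within a factor $(\log n)^{O(\log\log\log n)}$ of $n^2$ (Theorem 4.1).
- We show that Lloyd's algorithm exactly simulates a class of monotone dynamical systems on a path (Proposition 2.3), and we give a general way to lengthen their trajectories (Theorem 3.3).
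- To show that the exponent is optimal, we include a short proof that $I(n,k)=O(k^3n^2)$ (Proposition 4.2). We do not optimize the dependence on $k$.

Our lower bounds use weights. Equivalently, they concern polynomially large multisets with $n$ distinct values. We do not claim them for $n$ points of equal weight.

### 1.2 Related Works

**The line.** For unweighted points, Har-Peled and Sadri (2005) prove an $\Omega(n)$ lower bound with two centers. They also prove an $O(n\Delta^2)$ upper bound, where $\Delta$ is the ratio of the largest to the smallest distance. Blömer et al. (2016) survey these results. The related Hartigan–Wong method can take exponentially many steps on the line, with $\Theta(n)$ clusters and an adversarial pivot rule (Manthey and van Rhijn, 2024). The same authors note that the known nontrivial lower bounds for Lloyd's algorithm need at least two dimensions.

**Higher dimensions.** Arthur and Vassilvitskii (2006) give a superpolynomial lower bound, and Vattani (2011) gives an exponential one in the plane. Both use gadgets that restart a smaller instance, and we borrow this plan. On the line, Proposition 4.2 rules out doubling the running time with a constant number of extra points. We therefore restart the instance at a translated position, and let different translations share points.

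**Monotone paths.** An arrangement of $n$ lines can contain a monotone path with $n^{2-o(1)}$ turns (Balogh et al., 2004); see Dumitrescu (2005) for the case of few directions. We use a counting idea from this literature: nested planar lattices have many points but few distinct projections in suitable directions. In that problem the path can be chosen freely, whereas ours must be produced by Lloyd's iteration.

**Sign changes.** Our upper bound adapts a classical tool. Sign-change counts are nonincreasing for scalar parabolic equations (Matano, 1982) and tridiagonal cooperative systems (Smillie, 1984), and stationary solutions yield Lyapunov functions (Zelenyak, 1968; Fiedler and Gedeon, 1999). Building a stationary quantizer one cell at a time goes back to Lloyd (1982) and Max (1960).

### 1.3 Outline

Section 2 reduces the lower bound to a problem about integer sequences. Section 3 describes the recursive step. Section 4 states the resulting bounds. We list open questions in Section 5 and conclude in Section 6. All proofs are in Appendix A, and they use no external results.

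## 2 MONOTONE CHAINS

Suppose that every cluster contains one very heavy point, and that light points lie near the midpoints between consecutive heavy ones. Let $z_i$ measure how much light weight at the $i$th boundary is assigned to the left. To first order, the two adjacent centers are displaced in proportion to $z_{i-1}+z_i$ and $z_i+z_{i+1}$. Their midpoint is thus governed by $z_{i-1}+2z_i+z_{i+1}$. By placing the light points, we can make the next value of $z_i$ any nondecreasing function of this sum.

**Definition 2.1 (Run).** A *run* of *width* $K$ and *length* $T$ is a sequence $z(0),\dots,z(T)\in\mathbb Z^K$ for which there are nondecreasing *rules* $\varphi_i:\mathbb Z\to\mathbb Z$ with

$$z_i(t+1)=\varphi_i(h_i(t)),\qquad h_i(t):=z_{i-1}(t)+2z_i(t)+z_{i+1}(t),$$

for $1\le i\le K$ and $0\le t<T$. Here $z_0=z_{K+1}=0$. We call $i$ a *site* and $h_i$ its *input*. The *size* $V$ of the run is the largest number of distinct values taken by one site. Its *height* is $B=\max_{i,t}|z_i(t)|$.

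Size will determine the number of points, and height only their bit length. The recursion needs two more properties. For even $K$, call the sites $i\le K/2$ *left sites* and the others *right sites*.

**Definition 2.2 (Restartable run).** A run with even $K$ and $T\ge2$ is *restartable* if:

- **(R1)** Each left site starts at its minimum over the run, and each right site starts at its maximum.
- **(R2)** The sequences $z_1(t)$ and $-z_K(t)$ are nondecreasing, and both increase strictly in each of the last two steps.

Property (R1) lets us start the run by approaching it from the correct side at every site. Property (R2) lets the run signal that it is ending.

**Proposition 2.3 (Simulation).** Given a restartable run with parameters $K,T,V,B$, there is an instance with at most $KV+1$ weighted points and $K+1$ centers on which Lloyd's algorithm takes at least $T$ iterations. Positions and weights are integers of magnitude $O(KB^2)$. No tie or empty cluster occurs.

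**Example 2.4.** Let $z(t)=(t,-t)$ for $0\le t\le T$. The inputs are $h_1=t$ and $h_2=-t$, so the rules $\varphi_1(h)=h+1$ and $\varphi_2(h)=h-1$ generate this sequence. It is a restartable run of size $T+1$, and it gives a linear lower bound.

Now translate this run by $S\cdot(a+b,\,a-b)$, where $0\le a,b<N$ and $S$ is large. There are $N^2$ translations, but each site sees only $2N-1$ different offsets. If a single run could visit all these translates, its length would grow faster than its size.

## 3 REPLAYING A RUN

Fix a restartable run $z$ with parameters $K,T,V,B$, and an integer $N\ge\max(K,N_0)$, where $N_0$ is a sufficiently large absolute constant. We construct a run of width $K+4$ of the form

$$\big(\Lambda\tau(t),\ p(t),\ y_1(t),\dots,y_K(t),\ q(t),\ -\Lambda\tau(t)\big).\tag{1}$$

The *inner sites* $y$ replay translates of $z$. The *controls* $p$ and $q$ steer them from one translate to the next. The two outer sites are *clocks*, which drive the controls. We write $\|\cdot\|$ for the maximum norm and its operator norm.

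### 3.1 Linear Background

Away from the translates, inner site $i$ will roughly divide its input by a constant $c_i$. Put

$$\varepsilon=\frac1{4N},\qquad c_1=3+2\varepsilon,\qquad c_K=3-\varepsilon,\qquad c_i=4\quad(1<i<K).$$

Let $\xi_i$ be the input of inner site $i$ divided by $c_i$. Then

$$\xi=Ay+u(p,q),\qquad u(p,q):=(p/c_1,0,\dots,0,q/c_K),$$

where $A=\operatorname{diag}(c)^{-1}M$, and $M$ is tridiagonal with $2$ on the diagonal and $1$ next to it. Define

$$w_i=K+1-2i,\qquad \alpha=2+2\varepsilon(K-1),\qquad \beta=2-\varepsilon(K-1),\qquad G=48N^2 .$$

We have $w_i\ge1$ at left sites and $w_i\le-1$ at right sites. Also $\alpha,\beta\in[7/4,5/2]$.

**Lemma 3.1 (Stable equilibria).**

1. For all real $a,b$, the vector $Y=a\mathbf 1+bw$ satisfies $Y=AY+u(2\varepsilon a+\alpha b,\ -\varepsilon a-\beta b)$.
2. For all integers $t\ge0$, we have $\|A^t\|\le2(1-1/G)^t$.

Set $\lambda=4N^3B$ and $S=N^{10}\lambda$. List the integer pairs $0\le a,b<N$ in the order $j=1+a+Nb$, and let

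$$Y^j=S(a\mathbf 1+bw),\qquad p_j=S(2\varepsilon a+\alpha b),\qquad q_j=-S(\varepsilon a+\beta b).$$

These are integers, and $\|Y^j\|\le N^2S$. Although there are $N^2$ vectors $Y^j$, each set $\mathcal Y_i=\{Y^j_i:1\le j\le N^2\}$ has at most $KN$ elements. Moreover,

$$p_{j+1}-p_j\ge\varepsilon S,\qquad q_j-q_{j+1}\ge\varepsilon S.\tag{2}$$

This is immediate when $a$ increases by one. When $a$ returns to $0$ and $b$ increases, both differences are at least $S$.

Inequality (2) is the reason for the unequal choice of $c_1$ and $c_K$. The inner sites move back and forth, yet each control moves in only one direction, so a clock can drive it.

### 3.2 Rules of the Inner Sites

We approach each equilibrium along a ramp. Let $g=-(I-A)^{-1}w$, so that $\|g\|\le2GK\le96N^3$ by Lemma 3.1. Define

$$R(\theta)=\lambda(\theta w+g).$$

Since $Ag=g+w$, Lemma 3.1 gives

$$A\big(Y^j+R(\theta)\big)+u(p_j+\lambda\alpha\theta,\ q_j-\lambda\beta\theta)=Y^j+R(\theta+1).\tag{3}$$

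Along the ramp, left sites rise and right sites fall. Put $\theta_0=-N^4$ and $\sigma_i=R_i(\theta_0-\tfrac12)$. Then

$$-2N^5\lambda\le\sigma_i<R_i(\theta_0)\le-\lambda\quad\text{at left sites,}\tag{4}$$

and the mirrored inequalities hold at right sites.

Around each $v\in\mathcal Y_i$ we place a *window*. It is $[v+\sigma_i,\ v+2B]$ at a left site and $[v-2B,\ v+\sigma_i]$ at a right site. The windows of a site are disjoint, because $\mathcal Y_i\subset S\mathbb Z$.

We first normalize the old rules. Clip $\varphi_i$ to the interval between the minimum and maximum of $z_i$. Then set $\varphi_i(h)=z_i(0)$ for $h<-4B$ at left sites, and for $h>4B$ at right sites. By (R1) the rules remain nondecreasing. They still generate $z$, since $|h_i(t)|\le4B$.

The new rule of inner site $i$ is

$$\hat\varphi_i(h)=\begin{cases}v+\varphi_i(h-c_iv)&\text{if } h/c_i \text{ lies in the window around } v\in\mathcal Y_i,\\ \lfloor h/c_i\rfloor&\text{otherwise.}\end{cases}\tag{5}$$

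Here $c_iv$ is an integer. On each window the rule is nondecreasing, and its values are integers inside that window. Hence $\hat\varphi_i$ is nondecreasing on $\mathbb Z$.

### 3.3 Schedule of the Controls

Time alternates between *transfers* and *replays*, starting with transfer $1$ at time $0$.

- **Transfer $j$** has one time step for each integer $\theta$ from $-2N^8$ to $\theta_0-1$, in increasing order. The controls are $(p_j+\lambda\alpha\theta,\ q_j-\lambda\beta\theta)$, which are integers. The first transfer is longer and starts from $\theta=-N^{13}$.
- **Replay $j$** occupies the next $T$ times $s_j,\dots,s_j+T-1$. The controls are $(p_j,q_j)$.

We stop at time $s_{N^2}$, the start of the last replay. The inner sites start at $y(0)=\lfloor R(-N^{13})\rfloor$, rounded coordinatewise, and follow (5). Finally, $\tau(t)$ is the number of transfer times before $t$, and $\Lambda=N^{15}\lambda$. This defines the sequence (1).

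During a transfer the inner sites may pass through other windows, where they follow the old rules. These disturbances are bounded, and the linear background erases them. All sites then enter their target windows in the same step.

**Lemma 3.2 (Exact restart).** For every $j$, we have $y(s_j)=Y^j+z(0)$. For $j<N^2$ and $0\le t\le T$, we have $y(s_j+t)=Y^j+z(t)$.

So far the controls and clocks have only been prescribed. The next theorem asserts that they too obey nondecreasing rules.

**Theorem 3.3 (Amplification).** The sequence (1) is a restartable run of width $K+4$. Its length, size and height satisfy

$$T'\ge\tfrac12N^2T,\qquad V'\le KNV+N^{14},\qquad B'\le N^{32}B.$$

The clocks stand still during replays. This is why the additive term $N^{14}$ does not depend on $T$.

## 4 BOUNDS ON $I(n,k)$

We start from Example 2.4 and apply Theorem 3.3 repeatedly with $N\approx V^{1/13}$. Each application raises the size to about the power $14/13$, and multiplies $V^2/T$ by only $O(K^2)$.

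**Theorem 4.1 (Lower bound).**

1. For every fixed $r\ge1$, we have $I(n,4r+3)=\Omega\big(n^{2-(13/14)^r}\big)$.
2. For some $k=O(\log\log n)$, we have $I(n,k)\ge n^2/(\log n)^{O(\log\log\log n)}$.

In both cases the positions and weights are integers of magnitude at most $n^C$, for an absolute constant $C$ and all large $n$. No tie or empty cluster occurs, so the bounds do not depend on how these are handled.

For the converse, we compare an execution with a fixed family of stationary configurations. The number of crossings with each of them never increases, and every move of a boundary removes two crossings from at least one.

**Proposition 4.2 (Upper bound).** $I(n,k)\le k^3n^2+k+1$.

Since $I(n,k)$ is nondecreasing in $k$, the two bounds give the following.

**Corollary 4.3 (Optimal exponent).** If $k\to\infty$ and $k=n^{o(1)}$, then $I(n,k)=n^{2\pm o(1)}$. In particular, no bound of the form $f(k)\,n^{2-\delta}$ holds, for any function $f$ and any $\delta>0$.

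## 5 FUTURE WORK

For fixed $k$, we have placed the exponent of $I(n,k)$ between $2-2^{-\Omega(k)}$ and $2$. Is it strictly below $2$ for every $k$?

The height of our runs exceeds their length, so replacing weights by repeated points gives no superlinear bound in the total number of points. Can a constant number of centers force superlinearly many iterations when all weights are equal?

We also leave open the worst case when $k$ is polynomial in $n$.

## 6 CONCLUSION

We have shown that, for every $\delta>0$, a constant number of centers can make Lloyd's algorithm take $n^{2-\delta}$ iterations on $n$ weighted points on the line, and that the exponent $2$ is optimal. The instances need only $O(\log n)$ bits per point. They are slow because a few cluster boundaries can replay a smaller execution at many translated positions that share their data points.

## A PROOFS

### A.1 Proof of Proposition 2.3

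*The instance.* Let $\ell_i$ and $m_i$ be the minimum and maximum of $z_i$, both zero for $i\in\{0,K+1\}$. Put

$$W=128B^2,\qquad D=4W,\qquad \kappa_i=m_{i-1}+\ell_i+m_i+\ell_{i+1}.$$

For $0\le j\le K$, place a heavy point of weight $W$ at $2jD$.

For each site $i$ and each value $\nu>\ell_i$ that it takes, place a light point $(i,\nu)$. Its weight is the difference between $\nu$ and the next smaller value of that site. Its position is

$$(2i-1)D+2(H-\kappa_i)-1,$$

where $H$ is the least integer $h\in[-4B,4B]$ with $\varphi_i(h)\ge\nu$, or $4B+1$ if there is none. This position is within $19B$ of $(2i-1)D$.

There are at most $K(V-1)+K+1=KV+1$ points. Coinciding points may be merged by adding their weights.

*Encoding.* We encode the state $z=z(t)$ by a partition into clusters $0,\dots,K$. Heavy point $j$ belongs to cluster $j$. Light point $(i,\nu)$ belongs to cluster $i-1$ if $z_i\ge\nu$, and to cluster $i$ otherwise.

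Cluster $j$ then has light weight $m_j-z_j$ on its left and $z_{j+1}-\ell_{j+1}$ on its right. Let $\omega_j\le4B$ be the sum of these weights, and let

$$\Delta_j=z_j+z_{j+1}-m_j-\ell_{j+1}$$

be their difference, so that $|\Delta_j|\le2B$. The mean of the cluster is

$$2jD+\frac{D\Delta_j+E_j}{W+\omega_j},\qquad\text{where }|E_j|\le4B\cdot19B.$$

It differs from $2jD+4\Delta_j$ by

$$\frac{|E_j-4\omega_j\Delta_j|}{W+\omega_j}\le\frac{108B^2}{W}<1 .$$

*One iteration.* Take these means as centers. Each is within $9B$ of its heavy point. So every heavy point stays in its cluster, and light point $(i,\nu)$ goes to cluster $i-1$ or $i$.

The midpoint of centers $i-1$ and $i$ is at distance less than $1$ from

$$(2i-1)D+2(\Delta_{i-1}+\Delta_i)=(2i-1)D+2(h_i(t)-\kappa_i).$$

Thus there is no tie, and $(i,\nu)$ goes left exactly when $h_i(t)\ge H$. This is equivalent to $z_i(t+1)\ge\nu$, so the new partition encodes $z(t+1)$.

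Start from the means of the partition that encodes $z(0)$. Iteration $t$ then produces the partition that encodes $z(t)$, for $1\le t\le T$. Consecutive states differ, since otherwise the run would be constant from then on, contrary to (R2). ∎

### A.2 Proof of Lemma 3.1

**1.** The vector $Y$ is an affine function of $i$, so $(MY)_i=4Y_i$ for $1<i<K$. At the two ends,

$$c_1Y_1-(MY)_1=(Y_1-Y_2)+2\varepsilon Y_1=2\varepsilon a+\alpha b,$$

$$c_KY_K-(MY)_K=(Y_K-Y_{K-1})-\varepsilon Y_K=-\varepsilon a-\beta b.$$

**2.** Define $f_1=1$ and $f_{i+1}=f_i+d_i$, where $d_i=\varepsilon\big(2-\frac{i}{2K}\big)$. Then $1\le f_i\le1+2\varepsilon K\le3/2$. The first, interior and last entries of $(\operatorname{diag}(c)-M)f$ are, respectively,

$$2\varepsilon-d_1,\qquad d_{i-1}-d_i,\qquad d_{K-1}-\varepsilon f_K .$$

Each is at least $\varepsilon/(2K)$. Since $c_i\le4$, it follows that

$$f_i-(Af)_i\ge\frac{\varepsilon}{8K}\ge\frac1{32N^2}\ge\frac{f_i}{G}.$$

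The matrix $A$ is nonnegative, so $A^t\mathbf 1\le A^tf\le(1-1/G)^tf$ coordinatewise. The claim follows from $\|f\|\le2$. ∎

### A.3 Proof of Lemma 3.2

All comparisons between functions of $N$ in this proof and the next hold once $N\ge N_0$.

*Replays.* Suppose that $y=Y^j+z(t)$ with $t<T$, and that the controls are $(p_j,q_j)$. By Lemma 3.1, the input of inner site $i$ is $c_iY^j_i+h_i(t)$. Since $|h_i(t)/c_i|\le2B$, the first case of (5) applies, and the next state is $Y^j+z(t+1)$. It therefore suffices to prove $y(s_j)=Y^j+z(0)$, which we do by induction on $j$.

*The tracking error.* During transfer $j$, let $e=y-Y^j-R(\theta)$ and $\eta(t)=y(t+1)-\xi(t)$. By (3),

$$\xi(t)=Y^j+R(\theta+1)+Ae(t),\qquad e(t+1)=Ae(t)+\eta(t).\tag{6}$$

By (4) and (5), we always have $\|\eta\|\le3N^5\lambda$. Call a step *free* if no $\xi_i$ lies in a window. At a free step, $\|\eta\|\le1$.

Lemma 3.1 gives $\|A\|\le2$. It also shows that if $\|\eta\|\le\bar\eta$ during $s$ consecutive steps starting at time $t$, then

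$$\|e(t+s)\|\le2\exp(-s/G)\,\|e(t)\|+2G\bar\eta.\tag{7}$$

In the first transfer, $Y^1=0$ and $\|e(0)\|\le1$. So throughout that transfer,

$$\|e\|\le2+288N^7\lambda\le300N^7\lambda.\tag{8}$$

A later transfer starts at $Y^{j-1}+z(T)$, by induction. In either case, $\|e\|\le3N^2S$ when $\theta=-2N^8$.

*Coarse approach.* Let $\theta_1=-2N^8+N^3$. By (7), for all $\theta\ge\theta_1$ in the transfer,

$$\|e\|\le6N^{12}\lambda\exp(-N/48)+288N^7\lambda\le300N^7\lambda .$$

By (6), we then have $\|\xi-Y^j\|\le3N^9\lambda<S/2$. So the only window that $\xi_i$ can meet is the one around $Y^j_i$.

For $\theta\le\theta_0-2$, the number $Y_i^j+R_i(\theta+1)$ lies outside this window, at distance

$$\lambda|w_i|\big(\theta_0-\tfrac32-\theta\big)\ge\lambda/2.\tag{9}$$

If $\theta\le-N^8$, this distance exceeds $600N^7\lambda$, which bounds $\|Ae\|$. Hence all steps with $\theta_1\le\theta\le-N^8$ are free.

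*Fine approach.* Let $-N^8\le\theta\le\theta_0-1$, and suppose that the steps from $\theta_1$ to $\theta-1$ were free. Applying (7) from $\theta_1$ with $\bar\eta=1$ gives

$$\|e\|\le600N^7\lambda\exp(-N/48)+96N^2\le\lambda/8 .$$

Thus $\|Ae\|\le\lambda/4$. If $\theta\le\theta_0-2$, then (9) shows that this step is free too. By induction on $\theta$, the bound $\|Ae\|\le\lambda/4$ holds at the last step, $\theta=\theta_0-1$.

*Capture.* At that step, $\xi_i-Y_i^j$ is within $\lambda/4$ of $R_i(\theta_0)=\sigma_i+\lambda w_i/2$. At a left site, (4) gives

$$\sigma_i<\xi_i-Y^j_i\le-3\lambda/4<-2B.$$

So $\xi_i$ lies in the window, and the argument of $\varphi_i$ in (5) is less than $-4B$. The next value is therefore $Y_i^j+z_i(0)$. At a right site the mirrored inequalities give the same conclusion. ∎

### A.4 Proof of Theorem 3.3

*Magnitudes.* Every transfer after the first starts with $\|e\|\le3N^2S$. By (7) and Lemma 3.2,

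$$\|y(t)\|\le8N^2S=8N^{12}\lambda\qquad\text{for } t\ge s_1.\tag{10}$$

Together with (8), this gives $\|y\|\le2N^{14}\lambda$ at all times. Also $|p|,|q|\le3N^{13}\lambda$. Hence each of $2p+y_1$ and $2q+y_K$ varies by less than $\Lambda$ over the whole sequence.

*Monotonicity of the controls.* By (2), and since $\varepsilon S=N^9\lambda/4>5N^8\lambda$, the first value of $p$ in transfer $j>1$ exceeds $p_{j-1}$. It follows that $p$ is nondecreasing, and that

$$p(t)>p(t-1)\quad\text{at every transfer time } t\ge1.\tag{11}$$

The same statements hold for $-q$.

*The sequence is a run.* The inner sites follow (5) by definition. For any other site, with values $x(t)$ and inputs $h(t)$, it suffices to show that

$$x(s+1)<x(t+1)\ \Longrightarrow\ h(s)<h(t).\tag{12}$$

Indeed, $h(t)\mapsto x(t+1)$ is then a well-defined nondecreasing map on a finite set, and it extends to $\mathbb Z$. We check (12) for the left clock and the left control; the right ones are treated in the same way after negation. Both sequences are nondecreasing, so the premise of (12) forces $s<t$.

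The input of the clock is $2\Lambda\tau+p$, which is nondecreasing. If $\tau(s+1)<\tau(t+1)$, then there is a transfer time in $[s+1,t]$. By (11), $p(s)<p(t)$, and (12) follows.

The input of the control is $\Lambda\tau+2p+y_1$. Suppose that $p(s+1)<p(t+1)$. There are two cases.

- If $\tau(s)<\tau(t)$, then (12) holds because $2p+y_1$ varies by less than $\Lambda$.
- Otherwise $s$ and $t$ both lie in $[s_j,s_j+T]$ for some $j<N^2$. Since $p(t+1)>p_j$, we have $t-s_j\in\{T-1,T\}$. Lemma 3.2 and (R2) give $y_1(s)<y_1(t)$. As $p(s)\le p(t)$, (12) holds again.

*The run is restartable.* The clocks are monotone, and the last two steps belong to a transfer. This gives (R2). Monotonicity also gives (R1) for the clocks and controls.

It remains to prove (R1) for an inner site $i$. Its initial value has sign opposite to $w_i$ and magnitude at least $N^{13}\lambda/2$. So (10) settles all times $t\ge s_1$. At a time $t\ge1$ in the first transfer,

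$$\operatorname{sign}(w_i)\,\big(y_i(t)-y_i(0)\big)\ge\lambda t-1-\|e(t)\| .$$

For $t\ge N^8$, the right side is positive by (8).

For $t<N^8$, (6) and (8) show that every coordinate of $\xi$ has had magnitude at least $N^{13}\lambda/2$ so far. All windows lie within $2N^{12}\lambda$ of the origin, so all these steps were free. Then (7) gives $\|e(t)\|\le2+96N^2<\lambda-1$, and the right side is again positive.

*Parameters.* There are $N^2-1$ complete replays, so $T'\ge N^2T/2$.

There are at most $N^{13}+2N^{10}\le2N^{13}$ transfer times. At all other times, inner site $i$ takes a value $v+z_i(t)$ with $v\in\mathcal Y_i$, and there are at most $KNV$ such values. A control or clock takes at most $2N^{13}+N^2$ values. Thus $V'\le KNV+N^{14}$.

Finally, $B'\le2N^{13}\Lambda=8N^{31}B\le N^{32}B$. ∎

### A.5 Proof of Theorem 4.1

Let $\rho=13/14$, $K=4r+2$ and $m=n/(2K)^{r+1}$. For $0\le j\le r$, put $m_j=m^{\rho^{r-j}}$. For $1\le j\le r$, put

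$$N_j=\lfloor m_j/m_{j-1}\rfloor=\lfloor m_j^{1/14}\rfloor .$$

Assume for now that

$$m_0^{1/13}\ge\max(K,N_0).\tag{13}$$

Then $N_j\ge\max(K,N_0)$ for all $j\ge1$.

Start with the run of Example 2.4 of length $\lfloor m_0\rfloor-1\ge m_0/2$. Its size and height are at most $m_0$. Apply Theorem 3.3 with $N_1,\dots,N_r$ in turn, and let $T_j,V_j,B_j$ be the parameters after $j$ applications. Then

$$V_j\le K\frac{m_j}{m_{j-1}}V_{j-1}+m_j,\qquad T_j\ge\frac18\Big(\frac{m_j}{m_{j-1}}\Big)^2T_{j-1},\qquad B_j\le\Big(\frac{m_j}{m_{j-1}}\Big)^{32}B_{j-1}.$$

By induction,

$$V_r\le(2K)^rm,\qquad T_r\ge\frac{m^2}{2\cdot8^r\,m_0},\qquad B_r\le m^{32}.$$

The final run has width $K$. Proposition 2.3 turns it into an instance with $4r+3$ centers and at most $KV_r+1\le n$ points. Its positions and weights are integers of magnitude $O(Kn^{64})$. Since $m_0\le n^{\rho^r}$,

$$I(n,4r+3)\ \ge\ \frac{n^{2-\rho^r}}{2\cdot8^r\,(2K)^{2r+2}} .\tag{14}$$

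**1.** For fixed $r$, condition (13) holds for all large $n$, and the denominator in (14) is constant.

**2.** Take the largest $r$ with $n^{\rho^r}\ge\log n$. Then $r=O(\log\log n)$ and $n^{\rho^r}<(\log n)^{14/13}$. The denominator in (14) is $(\log n)^{O(\log\log\log n)}$. For large $n$ we have $m\ge\sqrt n$, so $m_0\ge\sqrt{\log n}$, and (13) holds. ∎

### A.6 Proof of Proposition 4.2

The number of clusters never increases. It therefore suffices to show that the partition changes at most $k^2n^2$ times while this number has a fixed value $\kappa\le k$.

*Lloyd's algorithm as local updates.* Describe a partition by indices $0=b_0<\dots<b_\kappa=n$. For $a<b$, let $\mu(a,b)$ be the weighted mean of $x_{a+1},\dots,x_b$. For $a\ge b$, put $\mu(a,b)=(x_{a+1}+x_b)/2$, where $x_0=x_1$ and $x_{n+1}=x_n$. Both formulas are nondecreasing in each argument, and they agree when $b-a=1$. So $\mu$ is nondecreasing in each argument on $\{0,\dots,n\}^2$.

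Consider a path with positions $0,\dots,2\kappa$. Even positions hold the boundaries, with values in $\{0,\dots,n\}$. Odd positions hold the centers, with values in the finite range of $\mu$.

*Updating* an interior position $j$ replaces its value by a function $F_j$ of its two neighbours. For odd $j$ this function is $\mu$. For even $j$ it is

$$F_j(c,c')=\#\{i:x_i\le(c+c')/2\}.$$

Each $F_j$ is nondecreasing in both arguments. An iteration updates the interior even positions one at a time, and then the odd ones.

*Separators.* Choose an upward closed set $U_j$ of values at each position, possibly empty or full. Call its members *high* and the other values *low*. The family is *valid at $j$* if $F_j$ maps two high values to a high value and two low values to a low value. It is a *separator* if it is valid at all interior positions.

Given a separator, a *crossing* is a pair of adjacent positions, one holding a high value and the other a low value. An update never increases the number of crossings. If the two neighbours have the same type, the updated position takes that type. Otherwise exactly one of its two edges is a crossing, both before and after the update.

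Any choice of $U_{j-1}$ and $U_j$ extends to a separator. Pick a *pivot* $\pi$ at position $j-1$, meaning a value such that all high values are at least $\pi$ and all low values are at most $\pi$. Set

$$U_{j+1}=\{y:F_j(\pi,y)\in U_j\}.$$

By monotonicity this set is upward closed, and the family is valid at $j$. Continue in this way to the right, and symmetrically to the left.

*Charging the moves.* For each interior even $j$ and each pair $0\le a<b<n$, let $c=\mu(a,b)$. Using $c$ as the first pivot, fix two separators:

- an *up* separator, with $U_{j-1}=\{y:y\ge c\}$ and $U_j=\{y:y>b\}$;
- a *down* separator, with $U_{j-1}=\{y:y>c\}$ and $U_j=\{y:y\ge b\}$.

This gives at most $\kappa n^2$ separators.

Suppose that an update moves the boundary at position $j$ from $b$ to $b'\ne b$. Its left neighbour holds the mean $c=\mu(a,b)$ of the cluster that ended at $b$ before this iteration. Let $c'$ be the value of its right neighbour, so that $b'=F_j(c,c')$.

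If $b'>b$, then $c$ and $c'$ are high for the corresponding up separator, while $b$ is low. If $b'<b$, then $c$ and $c'$ are low for the down separator, while $b$ is high. In both cases the update removes two crossings.

Each separator starts with at most $2\kappa$ crossings. So there are at most $\kappa^2n^2$ boundary moves, and hence at most that many changes of the partition.

Summing over $\kappa\le k$ gives at most $k^3n^2$ iterations. We add the first iteration, the last one, and at most $k-1$ iterations that discard a center. ∎
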